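\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\setlist{nosep, leftmargin=20pt}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Bias Protection in Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive prediction bias $b$ can lengthen a symmetric Conformal Prediction (CP) interval by $2|b|$. We ask how far any valid method can improve on this bound. For point predictions, we characterize the length guarantees available to deterministic methods by one inequality on triples of points. In particular, a method that is never more than $c\ge2$ times as long as the optimally debiased symmetric interval must sometimes exceed the ordinary symmetric length by a fraction $1/(c-1)$. This premium is exact and does not decrease with the calibration size $n$. We then construct a randomized method with the same finite-sample coverage whose premium, in expected length on every calibration set, is $c^{-\Theta(n)}$ for $c\ge10$. The order of the exponent is optimal, and no decay in $n$ is possible for $c<2+\sqrt2$. With $n=35$, $90\%$ coverage and $c=10$, the premium falls from $1/9$ to less than $5\times10^{-9}$. For quantile-based scores, the coefficient of $2|b|$ cannot be reduced at any price.
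\end{abstract}

\section{Introduction}

Organ volumes and doses computed from reconstructed images can be consistently too high or too low. Conformal Prediction (CP)~\cite{vovk,lei} still covers the true value in this situation, but its intervals may become long. Cheung et al.~\cite{cheung} showed that shifting all predictions by $b$ changes the symmetric interval length from $L^0_{sym}$ to
\begin{equation}\label{eq:source}
L^b_{sym}\le L^0_{sym}+2|b|,
\end{equation}
while the asymmetric length $L_{asym}$~\cite{linusson,romano} stays fixed. They advise choosing a formulation according to the bias. Either choice can be far worse than the other, so one would like a single method that nearly matches the symmetric interval and is also protected against large bias. Borrowing Anscombe's term~\cite{anscombe}, we call its largest relative excess over $L^b_{sym}$ its \emph{premium}. We say it has \emph{cap} $c$ if its length is at most $c$ times the symmetric length after the best shift in hindsight.

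The best shift yields the shortest interval containing a given number of residuals, which is a classical object~\cite{grubel,frey}. Gao et al.~\cite{gao} compete with its population version for i.i.d.\ data at a raised coverage level, Srinivas~\cite{srinivas} studies an online version, and Wang~\cite{wang} optimizes the tail allocation asymptotically. One can also select among conformal sets by splitting the data or adjusting the level~\cite{yang,hegazy}, or by including the test point in the selection~\cite{liang}. To our knowledge, none of this work determines the trade-off between cap and premium. We prove:
\begin{enumerate}
\item A deterministic length guarantee is attainable exactly when it passes a three-point test (Prop.~\ref{prop:three}). This gives all attainable linear versions of \eqref{eq:source} (Cor.~\ref{cor:linear}) and the exact premium $1/(c-1)$ (Cor.~\ref{cor:premium}).
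\item In expected length, the optimal premium of a randomized method is $c^{-\Theta(n)}$ for $c\ge10$, and is bounded away from zero for $c<2+\sqrt2$ (Props.~\ref{prop:lower} and~\ref{prop:upper}).
\item For Conformalized Quantile Regression (CQR), the coefficient $2$ in \eqref{eq:source} is optimal even if $L^0_{sym}$ is replaced by an arbitrary function of it (Prop.~\ref{prop:cqr}).
\end{enumerate}
These results have two consequences. No amount of calibration data lets a deterministic method choose between the formulations for free. Yet with randomization, the symmetric interval comes within an exponentially small factor of being dominated in expected length, by a method that is arbitrarily shorter under large bias.

\section{Background: Split CP}

Fix a calibration size $n$ and a miscoverage rate $\frac1{n+1}\le\alpha\le\frac18$. Put
\[
N=n+1,\qquad m=\lfloor\alpha N\rfloor,\qquad k=N-m=\lceil(1-\alpha)N\rceil .
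\]
Thus $m\ge1$, $N\ge8m$ and $k-1>n/2$. Until Prop.~\ref{prop:cqr} we use point predictions $\hat Y_i^b=\hat Y_i^0+b$ and observed residuals $z_i=Y_i-\hat Y^b_i$. As in \eqref{eq:source}, the reference predictions $\hat Y_i^0$ are arbitrary and need not be centered.

Let $q(z)$ be the $k$-th smallest of the $|z_i|$. The symmetric interval for the test residual is $[-q(z),q(z)]$. Writing $S(z)=2q(z)$, we have $L^b_{sym}=S(z)$ and $L^0_{sym}=S(z+b)$. A \emph{window} of a vector is the convex hull of $k$ of its entries. The length of the shortest window is
\[
W(z)=\min_{b}S(z+b)\le\min\{L^0_{sym},L_{asym}\},
\]
where the inequality holds because both intervals contain at least $k$ residuals. Let $s(z)$ be the $\lceil n/2\rceil$-th smallest entry of $z\in\R^n$. Any interval containing more than $n/2$ entries contains this median.

A \emph{rule} maps $z\in\R^n$, and possibly an independent random seed, measurably to an interval $C(z)$. We take rules to be invariant to the order of $z$. An order-dependent method, such as one that splits the calibration set, becomes a randomized rule with the same guarantees after a random shuffle. A rule is \emph{valid} if $\PP[Z_N\in C(Z_1,\dots,Z_n)]\ge k/N$ for all exchangeable $Z_1,\dots,Z_N$. This is the level that the symmetric interval guarantees. We use the following standard criterion (see~\cite{vovk,tbr}), in which $x_{-i}$ is $x$ with entry $i$ deleted.

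\begin{lemma}\label{lem:loo}
A rule is valid if and only if $\sum_{i=1}^N\PP[x_i\in C(x_{-i})]\ge k$ for every $x\in\R^N$.
\end{lemma}
\begin{proof}
Under exchangeability, the coverage is the expectation of this sum divided by $N$. For necessity, take a uniformly random permutation of $x$.
\end{proof}

For a deterministic rule the sum is an integer, so validity is equivalent to coverage at least $1-\alpha$.

\section{Theoretical Analysis}

A \emph{budget} is a Borel function $B$ from compact intervals to $[0,\infty)$ that is nondecreasing under inclusion. Let $\beta(z)$ be the minimum of $B$ over the windows of $z$. A rule \emph{meets} $B$ if $|C(z)|\le\beta(z)$ almost surely for every $z$. It meets $B$ \emph{in mean} if $\E|C(z)|\le\beta(z)$ for every $z$, the expectation being over the seed only.

Budgets express bounds of the type \eqref{eq:source}. If $\Phi\ge0$ is continuous and nondecreasing in its first argument, then having length at most $\Phi(L^0_{sym},b)$ for all data and all $b$ is the same as meeting
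\begin{equation}\label{eq:phi}
B(J)=\inf_b\,\Phi\Big(2\max_{y\in J}|y+b|,\;b\Big).
\end{equation}
Below, $\langle s,y\rangle$ is the closed interval with endpoints $s$ and $y$, and $s^{\times j}$ denotes $j$ copies of $s$.

\medskip\noindent\textbf{Deterministic rules.}
The sufficiency part of our first result uses selection on the augmented sample, as in Liang et al.~\cite{liang}. The necessity part extends a three-atom example that Srinivas~\cite{srinivas} used to show undercoverage of the shortest interval.

\begin{proposition}\label{prop:three}
Some valid deterministic rule meets $B$ if and only if
\begin{equation}\label{eq:three}
v-u\le\max\{B([u,s]),\,B([s,v])\}\qquad\text{for all }u\le s\le v.
\end{equation}
In that case $C_B(z)=\{y:B(\langle s(z),y\rangle)\le\beta(z)\}$ is such a rule.
\end{proposition}
\begin{proof}
Assume \eqref{eq:three}. Every window contains $s(z)$, so by monotonicity $C_B(z)$ is an interval containing $s(z)$. Applying \eqref{eq:three} to its points on either side of $s(z)$ gives $|C_B(z)|\le\beta(z)$.

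For validity, fix $x\in\R^N$ and choose $k$ entries whose hull $J$ minimizes $B$. Let $x_i$ be one of them and put $z=x_{-i}$. Windows of $z$ are windows of $x$, so $B(J)\le\beta(z)$. Also $J$ contains $k-1>n/2$ entries of $z$, and hence contains $s(z)$. Thus $B(\langle s(z),x_i\rangle)\le\beta(z)$, that is, $x_i\in C_B(x_{-i})$. Lemma~\ref{lem:loo} applies.

Conversely, let a valid deterministic $C$ meet $B$. It suffices to prove \eqref{eq:three} for $u<s<v$, since the remaining cases follow by monotonicity. Suppose it fails, and put
\[
z^{(j)}=(u^{\times j},\,s^{\times(k-1)},\,v^{\times(m-j)}),\qquad 0\le j\le m.
\]
Each $z^{(j)}$ has $[u,s]$ or $[s,v]$ as a window, so no $C(z^{(j)})$ contains both $u$ and $v$. By Lemma~\ref{lem:loo}, some entry other than $s$ is covered in each vector $(u^{\times j},s^{\times(k-1)},v^{\times(m+1-j)})$, $0\le j\le m+1$. For $j=0$ this says $v\in C(z^{(0)})$. For $1\le j\le m$ it says $u\in C(z^{(j-1)})$ or $v\in C(z^{(j)})$, so induction gives $v\in C(z^{(m)})$. For $j=m+1$ it says $u\in C(z^{(m)})$, a contradiction.
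\end{proof}

Randomized rules obey an averaged condition, a continuous form of Landau's inequality for tournament scores~\cite{landau}.

\begin{lemma}\label{lem:pair}
Let a valid rule meet $B$ in mean. Fix $s\in\R$ and bounded random variables $P,Q$. Let $\xi$ consist of $m-1$ independent uniform points in $[R,2R]$, independent of $(P,Q)$, and write $C_P=C(s^{\times(k-1)},P,\xi)$. Then, as $R\to\infty$,
\begin{equation}\label{eq:pair}
\PP[Q\in C_P]+\PP[P\in C_Q]\ge1-O(1/R).
\end{equation}
Consequently $\int_{-A}^{A}B(\langle s,y\rangle)\,dy\ge2A^2$ for every $A>0$.
\end{lemma}
\begin{proof}
Average Lemma~\ref{lem:loo} over $x=(s^{\times(k-1)},P,Q,\xi)$. The copies of $s$ contribute at most $k-1$. Let $J$ be a fixed compact interval containing $s,P,Q$. After deleting $\xi_i$, the output is independent of $\xi_i$ and has mean length at most $B(J)$. It therefore covers $\xi_i$ with probability at most $B(J)/R$. This proves \eqref{eq:pair}. If $P,Q$ are independent and uniform on $[-A,A]$, each probability in \eqref{eq:pair} is at most $(2A)^{-2}\int_{-A}^AB(\langle s,y\rangle)\,dy$. Let $R\to\infty$.
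\end{proof}

\begin{corollary}\label{cor:linear}
Let $c,\lambda\ge0$. Some valid rule has length at most $cL^0_{sym}+\lambda|b|$ for all data and all $b$ if and only if
\[
c\ge1\quad\text{and}\quad2c+\lambda\ge4.
\]
The rule can be deterministic, and the conditions are necessary even in mean.
\end{corollary}
\begin{proof}
Let $B$ be the budget \eqref{eq:phi}. Taking $b=0$ or $b=-y/2$ gives $B(\langle0,y\rangle)\le\min\{2c,c+\lambda/2\}|y|$. By Lemma~\ref{lem:pair} this minimum is at least $2$.

For sufficiency we may assume $1\le c\le2$ and $\lambda=4-2c$. For $y,s\in J$ and any $b$,
\[
|y-(c-1)s|\le|y+b|+(c-1)|s+b|+(2-c)|b|.
\]
Hence $|y-(c-1)s|\le B(J)/2$. Use this with $(y,J)=(u,[u,s])$ and $(v,[s,v])$, and add, to obtain \eqref{eq:three}.
\end{proof}

So \eqref{eq:source} is one end of a segment of optimal bounds, whose other end is $2L^0_{sym}$. We now ask for two guarantees at once:
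\begin{equation}\label{eq:both}
|C(z)|\le\min\{(1+\eps)S(z),\;cW(z)\}\qquad\text{for every }z.
\end{equation}
With $a=1+\eps$, this is the budget $B(J)=\min\{2a\max_{y\in J}|y|,\;c|J|\}$. Let $\eps_{det}(c)$ be the infimum of the $\eps\ge0$ for which a valid deterministic rule satisfies \eqref{eq:both}. Define $\eps_{sure}(c)$ and $\eps_{mean}(c)$ likewise for randomized rules that satisfy it almost surely and in mean. All three are nonincreasing in $c$, and by Cor.~\ref{cor:linear} they are infinite for $c<2$.

\begin{corollary}\label{cor:premium}
For every $c\ge2$, $\ \eps_{det}(c)=1/(c-1)$.
\end{corollary}
\begin{proof}
The triple $(u,s,v)=(-1,1,1+2a/c)$ in \eqref{eq:three} gives $2+2a/c\le2a$, that is, $1/a+1/c\le1$. Conversely, assume this inequality and let $M$ be the right side of \eqref{eq:three}. Each of $[u,s]$ and $[s,v]$ either lies in $[-\frac M{2a},\frac M{2a}]$ or has length at most $M/c$. Hence $v-u\le M\max\{1/a,\,1/a+1/c,\,2/c\}\le M$.
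\end{proof}

The same hyperbola arises in ski rental with predictions~\cite{psk}. Our lower bound uses the cap only at $z^{(0)}$, whose entire range is $2a/c$. Therefore, whenever the asymmetric interval is finite, Cor.~\ref{cor:premium} also holds with $L_{asym}$ in place of $W$. In particular, no valid deterministic rule always matches the shorter formulation.

\medskip\noindent\textbf{Randomized rules.}
Randomization cannot remove the premium if the bound must hold on every run, or if the cap is small.

\begin{proposition}\label{prop:lower}
The following lower bounds hold.
\begin{enumerate}[label=(\roman*)]
\item $\eps_{sure}(c)\ge1/c$ for $c\ge2$.
\item $\eps_{mean}(c)\ge(c-2)(4c-c^2-2)/c^3>0$ for $2<c<2+\sqrt2$.
\item $\eps_{mean}(c)\ge\frac14(2c)^{-k}$ for $c\ge4$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Use the notation of Lemma~\ref{lem:pair} with $s=1$. Fix $0<\tau<2/c$, let $Q$ be uniform on $(1+\tau,1+2/c)$, and average Lemma~\ref{lem:loo} over $(1^{\times k},Q,\xi)$. Deleting $Q$ or an entry of $\xi$ leaves $W=0$, so the deleted point is covered with probability zero. Hence $1\in C_Q$ almost surely. Since $|C_Q|\le c(Q-1)<2$, also $-1\notin C_Q$ almost surely. Now \eqref{eq:pair} for the pairs $(-1,Q)$ and $(-1,-1)$ gives
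\[
\PP[Q\in C_{-1}]\ge1-O(1/R),\qquad\PP[-1\in C_{-1}]\ge\tfrac12-O(1/R).
\]
For large $R$ the two events occur together with positive probability. Thus $2+\tau\le2a$. Let $\tau\uparrow2/c$.

(ii) Put $A=c/(c-2)$ and $\kappa=\frac1c+\frac1{c-2}-1>0$. We have $B(\langle1,y\rangle)\le a\min\{2\max(1,|y|),\,c|y-1|\}$. The first function in this minimum has integral $2A^2+2$ on $[-A,A]$. Taking the minimum removes two triangles of height $2$, over $[1-2/c,1]$ and $[1,A]$, with areas $2/c$ and $2/(c-2)$. Lemma~\ref{lem:pair} gives $a(A^2-\kappa)\ge A^2$. So $\eps\ge\kappa/A^2$, which is the stated value.

(iii) For i.i.d.\ uniform residuals on $[-1,1]$, validity gives $\E|C|\ge2k/N=\E S$. With probability $(2c)^{-k}$ the first $k$ residuals lie in $[1-1/c,1]$, and then $cW\le1$ while $S\ge3/2$. Always $S\le2$. Hence $0\le\E|C|-\E S\le2\eps-\frac12(2c)^{-k}$.
\end{proof}

Our main construction shows that the exponentially small bound (iii) reflects what can be achieved.

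\begin{proposition}\label{prop:upper}
Let $c\ge10$, $\nu=\lceil n/2\rceil$, and
\[
\eps_n=\binom{\nu-1}{m-1}\Big(\frac2c\Big)^{\nu-m}.
\]
There is a valid randomized rule with $\E|C(z)|\le\min\{(1+\eps_n)S(z),\,cW(z)\}$ for every $z\in\R^n$. In particular,
\[
c^{-2n}\le\eps_{mean}(c)\le c^{-n/10}.
\]
\end{proposition}

The idea is to pass a debt of length between calibration sets. When $k$ residuals share a narrow cell, we output a short interval there. Validity then forces a longer interval when only $k-1$ residuals share the cell. That interval recovers its extra length by occasionally dropping the region outside the cell. The lost coverage is restored by calibration sets with $k-2$ residuals in the cell, and so on. By the time the cell holds only half of the residuals, the debt is exponentially small.

\begin{proof}
\emph{Step 1: cells.} We use a randomly shifted grid, a standard device in approximation algorithms~\cite{arora}. Let $\gamma=(c+6)/(c+2)$ and let $U$ be uniform on $[0,1)$. The cells are $\pm[t,\gamma t)$ for $t\in\{\gamma^{U+i}:i\in\mathbb Z\}$. We condition on $U$ until Step 5. All formulas are written for a positive cell $I=[t,T)$ and are reflected for a negative one. Put $\delta=T-t$ and $D=2t-\delta$. Then
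\[
\delta\le t/3,\qquad\delta/D=2/c\le1/5.
\]
For a vector with more than $n/2$ entries in $I$, define:
\begin{itemize}
\item $\ell$, the number of entries in $I$;
\item $j$, the number of entries in $(-T,t)$;
\item $d=m-\#\{\text{entries with absolute value at least }T\}$;
\item if $d\ge1$, $G$, the sum of the $d$ smallest values of $T-|y|$ over the entries $y\in(-T,T)$.
\end{itemize}
Since $\ell\ge m\ge d$, we have $G\le d\delta$. For $i\ge d\ge1$ and $g\ge0$, set
\[
F_i(g)=\binom id\Big(\frac g{dD}\Big)^{i-d},\qquad f_i(g)=\min\{1,F_i(g)\},
\]
so that $F_d=f_d=1$. Finally let $h=\lfloor n/2\rfloor+2$, and note that $h<k$.

\smallskip
\emph{Step 2: coverage weights.} For $x\in\R^N$, give each entry $y$ of $x$ a weight $w(y;x)\in[0,1]$ as follows.
\begin{enumerate}[label=(\alph*)]
\item If a cell holds at least $k$ entries, let $J$ be the leftmost shortest window inside that cell, and put $w(y;x)=\one_J(y)$.
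\item If a cell $I$ has $h\le\ell<k$ and $d\ge1$, then $j=k+d-\ell>d$. With $\pi=f_j(G)$, put
\[
w(y;x)=(1-\pi)\one\{|y|\le q(x)\}+\pi\Big(\one_I(y)+\big(1-\tfrac dj\big)\one_{(-T,t)}(y)\Big).
\]
\item Otherwise, put $w(y;x)=\one\{|y|\le q(x)\}$.
\end{enumerate}
At most one cell holds $h$ or more entries, so this is well defined. The weights sum to at least $k$ in every case. In (b), this is because the expression multiplying $\pi$ sums to $\ell+j-d=k$. Write $p_z(y)=w(y;(z,y))$. By Lemma~\ref{lem:loo}, any rule with $\PP[y\in C(z)\mid U]\ge p_z(y)$ for all $z,y$ is valid.

\smallskip
\emph{Step 3: the interval.} Fix $z\in\R^n$ and write $q=q(z)$. Note that $|y|\le q((z,y))$ if and only if $|y|\le q$. If no cell holds $h-1$ or more entries of $z$, then $p_z=\one_{[-q,q]}$, and we output $[-q,q]$. Otherwise there is exactly one such cell $I$, and no other cell can hold $h$ entries of $(z,y)$. From now on $\ell,j,d,G$ refer to $z$. Fewer than $k$ entries lie outside $I$, so $q\ge t$. There are three cases.

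\emph{Case A: $\ell\ge k$.} Let $W_I$ be the length of the shortest window of $z$ inside $I$. Definition (a) applies for every $y$. If $p_z(y)=1$, then $y$ lies in an interval of length at most $W_I$ that contains $k-1$ entries of $z$, and hence contains $s(z)$. We output $[s(z)-W_I,\,s(z)+W_I]$. Its length is $2W_I\le2\delta\le S(z)$.

\emph{Case B: $\ell<k$ and $d\le0$.} Here $q\ge T$. Adding $y$ cannot increase $d$, so (b) never applies. Definition (a) applies only if $\ell=k-1$ and $y\in I$, and it then gives weight $1$. So $p_z=\one_{[-q,q]}$, and we output $[-q,q]$.

\emph{Case C: $\ell<k$ and $d\ge1$.} Exactly $k-1+d$ entries lie in $(-T,T)$, and $q$ is the $d$-th largest of their absolute values. Thus $t\le q<T$, $T-q\le G$, and $j=k-1+d-\ell\ge d$. Adding a point $y\in(-T,T)$ preserves $d$ and replaces $G$ by $G-(|y|-q)_+$. It raises $\ell$ by one if $y\in I$, and raises $j$ by one otherwise. Put $\eta=d/(j+1)$. If $\ell\ge h$, we obtain
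\begin{equation}\label{eq:p}
p_z(y)=\begin{cases}
(1-\eta)\,f_{j+1}(G+q-|y|),&-T<y<-q,\\
1-\eta\,f_{j+1}(G),&-q\le y<t,\\
1,&t\le y\le q,\\
f_j(G+q-y),&q<y<T,\\
0,&|y|\ge T.
\end{cases}
\end{equation}
This includes $\ell=k-1$: there (a) gives weight $1$ to every $y\in I$, in agreement with $j=d$ and $f_d=1$. If $\ell=h-1$, then (c) applies for $y\notin I$, so \eqref{eq:p} holds with $f_{j+1}$ replaced by $0$.

In both situations $p_z$ is nondecreasing up to $t$ and nondecreasing as $y$ moves from $+\infty$ down to $t$. Its superlevel sets are therefore intervals. We output $\{y:p_z(y)\ge U'\}$, where $U'$ is an independent uniform variable on $(0,1]$. This interval covers $y$ with probability $p_z(y)$ and has mean length $\int p_z$. The rule is now defined, and it is valid.

\smallskip
\emph{Step 4: comparison with $S$.} Only Case C remains. Let $M_-$ and $M_+$ be the integrals of $p_z$ over $(-T,-q)$ and $(q,T)$, and write $F=F_{j+1}(G)$. Using $T-q\le G\le d\delta$ and $\binom jd/(j+1-d)=\binom{j+1}d/(j+1)$, we get
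\begin{equation}\label{eq:tails}
M_+\le\int_0^GF_j=\eta DF,\qquad
M_-\le(1-\eta)\int_0^GF_{j+1}=\frac{j+1-d}{j+1}\cdot\frac{GF}{j+2-d}\le\eta\delta F.
\end{equation}
Suppose $\ell\ge h$. By \eqref{eq:p},
\[
\int p_z-2q=M_-+M_+-(q+t)\,\eta\min\{1,F\}.
\]
If $F\le1$, this is nonpositive by \eqref{eq:tails}, because $D+\delta=2t\le q+t$. If $F>1$, then the bound $F\le2^{j+1}4^{-(j+1-d)}$ forces $\eta>1/2$. So $(q+t)\eta>t\ge2\delta\ge M_-+M_+$, and it is again nonpositive.

Suppose $\ell=h-1$. Then $j=\nu-m+d-1$, and
\[
\int p_z-2q=M_+\le\eta DF\le D\binom{\nu-m+d-1}{d-1}\Big(\frac2c\Big)^{\nu-m}\le\eps_nS(z),
\]
since $d\le m$ and $D\le2q$. In all cases, $\E[\,|C(z)|\mid U]\le(1+\eps_n)S(z)$.

\smallskip
\emph{Step 5: comparison with $W$.} Since $\nu\ge4m\ge4$ and $c\ge10$,
\begin{equation}\label{eq:eps}
\eps_n\le2^{\nu-1}(2/c)^{3\nu/4}=\tfrac12(128/c^3)^{\nu/4}\le0.064.
\end{equation}
Let $[u,v]$ be a shortest window of $z$, of length $W$. If it contains $0$, then $S\le2W$ and Step 4 suffices. Otherwise assume $0<u\le v$, the negative case being the same. Then $S\le2v=2W+2u$. The probability $\omega$ that $[u,v]$ is not inside a single cell satisfies
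\[
\omega\le\frac{\log(v/u)}{\log\gamma}\le\frac W{u\log\gamma}.
\]
When it is inside a cell, Case A gives length exactly $2W$. Also $\log\gamma\ge2\frac{\gamma-1}{\gamma+1}=\frac4{c+4}$. Therefore
\[
\E|C(z)|\le(1-\omega)\,2W+\omega(1+\eps_n)(2W+2u)\le(1+\eps_n)\Big(\frac c2+4\Big)W\le cW,
\]
where the last step uses \eqref{eq:eps} and $c/2+4\le0.9c$.

Finally, $128\le c^{2.2}$ and \eqref{eq:eps} give $\eps_n\le c^{-n/10}$. Prop.~\ref{prop:lower}(iii) and $k\le n$ give $\eps_{mean}(c)\ge c^{-2n}$.
\end{proof}

Because the bound holds on every calibration set, it can be averaged over any data distribution. The rule's expected length is then at most $(1+\eps_n)\E L^b_{sym}$. It is also at most $c\,\E L^0_{sym}$ and $c\,\E L_{asym}$, however large the bias.

\medskip\noindent\textbf{Quantile-based scores.}
The bound \eqref{eq:source} also holds for CQR~\cite{cheung}, but the trade-off in Cor.~\ref{cor:linear} does not carry over. Let $z_i$ now be the residual from the midpoint of the predicted band, and let $\sigma_i\ge0$ be the band's half-width. Then $L^0_{sym}=2(\sigma_N+q^0)_+$, where $q^0$ is the $k$-th smallest of the calibration scores $|z_i+b|-\sigma_i$. A rule may use $z_1,\dots,z_n$ and all $N$ half-widths. Validity and Lemma~\ref{lem:loo} now refer to the pairs $(z_i,\sigma_i)$.

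\begin{proposition}\label{prop:cqr}
Let $\psi:[0,\infty)\to[0,\infty)$ be any function. If a valid rule satisfies $\E|C|\le\psi(L^0_{sym})+\lambda|b|$ for all CQR data and all $b$, then $\lambda\ge2$.
\end{proposition}
\begin{proof}
Take $k-1$ wide cases with $(z_i,\sigma_i)=(0,R)$. Take $m+1$ narrow cases with $\sigma_i=0$ and independent $z_i$ uniform on $[-R,R]$. Hold out one narrow case, and let $z^*$ be the remaining narrow residual closest to $0$. Then $\E|z^*|=R/(m+1)$.

For $b=-z^*$, the $k-1$ wide scores are nonpositive, one narrow score is zero, and the others are nonnegative. So $q^0=0$ and $L^0_{sym}=0$. The output is independent of the held-out residual, and thus covers it with probability at most $(\psi(0)+\lambda\E|z^*|)/(2R)$. By Lemma~\ref{lem:loo} these $m+1$ probabilities sum to at least $1$. Hence $\lambda/2+(m+1)\psi(0)/(2R)\ge1$. Let $R\to\infty$.
\end{proof}

\section{Numerical Illustration}

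\noindent\textbf{Setup.} We evaluate the proved bounds at $\alpha=0.1$, including the calibration size $n=35$ used in~\cite{cheung}. No simulations or imaging data are involved.

\begin{table}[h]
\centering
\begin{tabular}{@{}cccccc@{}}
\toprule
$n$&$m$&$c$&$\eps_{det}$ (exact)&$\eps_{sure}$ (lower bound)&$\eps_{mean}$ (upper bound)\\\midrule
19&2&10&$1/9$&$1/10$&$2.4\times10^{-5}$\\
35&3&10&$1/9$&$1/10$&$4.5\times10^{-9}$\\
35&3&20&$1/19$&$1/20$&$1.4\times10^{-13}$\\
99&10&10&$1/9$&$1/10$&$2.3\times10^{-19}$\\\bottomrule
\end{tabular}
\caption{\textbf{Premium over the symmetric interval at cap $c$.} Values come from Cor.~\ref{cor:premium} and Props.~\ref{prop:lower} and~\ref{prop:upper}.}
\label{tab:values}
\end{table}

\noindent\textbf{Results.} Tab.~\ref{tab:values} shows that the separation is already large for small calibration sets. A cap of $10$ guards against severe bias only. The mean inflation factors reported in~\cite{cheung} are all below $2$.

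\smallskip\noindent\textbf{Practical Recommendation.} When intervals must be reproducible, choose a budget that passes \eqref{eq:three} and use $C_B$. When mean length is the criterion, Prop.~\ref{prop:upper} adds protection at negligible cost. Its output varies between runs, a drawback of randomized CP stressed by Min et al.~\cite{min}.

\section{Conclusion}

For point predictions, the three-point test settles how far deterministic rules can improve the $2|b|$ bound, and randomization lowers the premium from $1/(c-1)$ to $c^{-\Theta(n)}$ once $c\ge10$. For CQR, the coefficient $2$ cannot be improved. We have not determined the constant in the exponent, or the cap at which exponential decay begins, which lies in $[2+\sqrt2,10]$. Apart from Prop.~\ref{prop:lower}(iii), our lower bounds use validity under all exchangeable laws, and we do not claim them for methods valid only for i.i.d.\ data.

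\begin{thebibliography}{99}\small
\bibitem{vovk} V.~Vovk, A.~Gammerman, and G.~Shafer, \emph{Algorithmic Learning in a Random World}, Springer, 2005.
\bibitem{lei} J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman, ``Distribution-free predictive inference for regression,'' \emph{J. Amer. Statist. Assoc.}, vol.~113, 2018.
\bibitem{cheung} M.~Y. Cheung, T.~J. Netherton, L.~E. Court, A.~Veeraraghavan, and G.~Balakrishnan, ``Bias-aware conformal prediction for metric-based imaging pipelines,'' arXiv:2410.05263.
\bibitem{linusson} H.~Linusson, U.~Johansson, and T.~L\"ofstr\"om, ``Signed-error conformal regression,'' \emph{PAKDD}, 2014.
\bibitem{romano} Y.~Romano, E.~Patterson, and E.~Cand\`es, ``Conformalized quantile regression,'' \emph{NeurIPS}, 2019.
\bibitem{anscombe} F.~J. Anscombe, ``Rejection of outliers,'' \emph{Technometrics}, vol.~2, 1960.
\bibitem{grubel} R.~Gr\"ubel, ``The length of the shorth,'' \emph{Ann. Statist.}, vol.~16, 1988.
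\bibitem{frey} J.~Frey, ``Data-driven nonparametric prediction intervals,'' \emph{J. Statist. Plann. Inference}, vol.~143, 2013.
\bibitem{gao} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan, ``Volume optimality in conformal prediction with structured prediction sets,'' arXiv:2502.16658.
\bibitem{srinivas} V.~Srinivas, ``Online conformal prediction with efficiency guarantees,'' arXiv:2507.02496.
\bibitem{wang} T.~Wang, ``Asymptotic length of conformal prediction intervals under different tail allocations,'' arXiv:2604.25202.
\bibitem{yang} Y.~Yang and A.~K. Kuchibhotla, ``Selection and aggregation of conformal prediction sets,'' arXiv:2104.13871.
\bibitem{hegazy} M.~Hegazy, L.~Aolaritei, M.~I. Jordan, and A.~Dieuleveut, ``Valid selection among conformal sets,'' arXiv:2506.20173.
\bibitem{liang} R.~Liang, W.~Zhu, and R.~F. Barber, ``Conformal prediction after data-dependent model selection,'' arXiv:2408.07066.
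\bibitem{tbr} R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas, ``Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality,'' arXiv:2608.27310.
\bibitem{landau} H.~G. Landau, ``On dominance relations and the structure of animal societies: III. The condition for a score structure,'' \emph{Bull. Math. Biophys.}, vol.~15, 1953.
\bibitem{psk} M.~Purohit, Z.~Svitkina, and R.~Kumar, ``Improving online algorithms via ML predictions,'' \emph{NeurIPS}, 2018.
\bibitem{arora} S.~Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{min} Y.~Min, Y.~Lu, L.~Li, Z.~Zhang, and J.~Teng, ``Questioning the coverage-length metric in conformal prediction: When shorter intervals are not better,'' arXiv:2601.21455.
\end{thebibliography}

\end{document}
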